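# When Fourier Circuits Stop Being Optimal: Activation Degree and Lookup Tables in Modular Addition with Multiple Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin maximization is a leading explanation of why networks trained on modular addition use Fourier features. For $k$ inputs modulo a prime $p$, it has been established for the activation $z^k$, whose degree equals the number of inputs. We ask whether this coincidence is needed, and study the maximum $L_{2,d+1}$-margin for every activation $z^d$.

For two inputs, any $d\ge3$ and large $p$, the maximum-margin network is essentially unique. It is a lookup table with one neuron for each of the $p^2$ inputs. For $d\ge4$, every Latin square has exactly the same maximum margin as modular addition.

For $k\ge3$ inputs there are two new phases. At $d=k+1$, optimal neurons have concentrated Fourier spectra but never use a single frequency. For $d\ge k+2$, each optimal neuron is asymptotically one-hot in one input and a cosine in all the others. In this phase we find the leading constant of the margin and show that the required width rises from $O(p)$ to $\Omega(p^2)$. We also determine, up to logarithmic factors, how the margin depends on the width and on the regularizing norm.

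## 1 INTRODUCTION

A central aim of mechanistic interpretability is to explain why training selects one algorithm among the many that fit the data. Modular addition is a standard test case. Networks trained on it exhibit grokking [PBE+22], and their weights come to resemble sinusoids [NCL+23, Gro23].

Morwani et al. [MEO+24] explained this by proving that, in a maximum-margin quadratic network, each neuron uses a single frequency. Li, Liang, Shi, Song and Zhou [LLS+24] extended the theorem to

$$(a_1+\dots+a_k)\bmod p$$

with activation $z^k$. In their model the integer $k$ plays two roles: it is the number of inputs and the degree of the activation. A smaller degree cannot solve the task. A larger one can, so we ask:

*Which circuit maximizes the margin when the activation has more degree than the task requires?*

Surplus degree rewards a neuron for putting its weight on a single input value. Our contributions make this precise.

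- **Lookup Tables for Two Inputs:** For $k=2$, $d\ge3$ and large $p$, we classify all maximum-margin networks exactly. They store the addition table entry by entry (Theorem 4.1).
- **Hybrid Circuits:** For $k\ge3$ and $d\ge k+2$, each neuron looks up one input and treats the others by Fourier analysis. With $r=d-k+1$, the maximum margin is (Theorem 4.2)
$$\gamma^*=(1+o(1))\,\frac{d!\,r^{r/2}}{r!\,2^{(k-2)/2}(d+1)^{(d+1)/2}}\;p^{-(k+2)/2}.$$
- **The Threshold Is Sharp:** For $k\ge3$ and $d=k+1$, the spectrum of every optimal neuron has bounded $\ell_1$ norm, so no localization occurs (Theorem 4.3).
- **Width and Norm:** We find the polynomial order of the maximum $L_{2,q}$-margin for all $2\le q\le d+1$ and all widths above $C\log p$ (Theorem 4.4).

| Degree | Optimal neurons, $k=2$ | Optimal neurons, $k\ge3$ | Order of $\gamma^*$ |
|---|---|---|---|
| $d<k$ | task unsolvable | task unsolvable | $0$ |
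| $d=k$ | one frequency [MEO+24] | one frequency [LLS+24] | $p^{-(k+1)/2}$ |
| $d=k+1$ | lookup | concentrated spectrum | $p^{-(k+2)/2}$ |
| $d\ge k+2$ | lookup | lookup–Fourier hybrid | $p^{-(k+2)/2}$ |

**Detailed comparison with [MEO+24, LLS+24].** We keep their dataset, their architecture, their convention of matching the norm to the homogeneity, and their reduction to a single neuron. When $d=k$, one multilinear term survives that reduction, and the Fourier transform diagonalizes it. When $d>k$, pointwise powers of the weights appear, and the problem is diagonal in neither the standard basis nor the Fourier basis. Our proofs have to decide the competition between the two.

## 2 RELATED WORK

**Max Margin Solutions.** Wei et al. [WLLM19] connect weak regularization to margin maximization. The duality argument in Lemma A.1 is due to [MEO+24]. That paper also constructs non-Fourier solutions for the quadratic activation and notes that their margin is smaller. Theorem 4.1 shows that one extra degree makes a non-Fourier solution the only optimum.

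**Mechanisms for Algebraic Tasks.** Explicit Fourier solutions appear in [Gro23, DHDG24]. Marchetti et al. [MKM+26] represent cyclic $k$-input addition with $(k+1)2^{k-1}\lfloor p/2\rfloor$ neurons of degree $k$. He et al. [HWCY26] analyze how Fourier features arise during training, and [Nee26] gives a counterexample to Fourier alignment for single-neuron dynamics. Tian [Tia25] obtains memorizing solutions from restricted data. Our lookup tables are global optima on the complete dataset. Kam et al. [KCBC26] vary the activation degree, but study representability with scalar complex encodings rather than margins.

**Analytic Tools.** We use the projection form of the uncertainty principle [DS89]. The cubic case uses an approximate-subgroup argument in the spirit of Fournier's work on Young's inequality [Fou77]. Excluding concentration by a strict inequality, as in Appendix D, is an idea from concentration-compactness [Lio84]. That $O(\log p)$ random frequencies separate all residues is standard [AR94].

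## 3 PROBLEM SETUP

### 3.1 Data and Network Setup

**Data.** Let $p$ be an odd prime and $k\ge2$. The dataset contains every $a\in\mathbb Z_p^k$, with label $y(a)=a_1+\dots+a_k$. For $k=2$ we also consider *Latin squares*, that is, labelings $y(a_1,a_2)$ that are bijective in each argument.

**Network.** A neuron is $\vartheta=(u_1,\dots,u_k,w)\in(\mathbb R^p)^{k+1}$. A network $\theta=(\theta_1,\dots,\theta_m)$ computes

$$f(\theta,a)=\sum_{n=1}^m\phi(\theta_n,a),\qquad \phi(\vartheta,a)=\big(u_1(a_1)+\dots+u_k(a_k)\big)^d\,w .$$

We write $\|\cdot\|$ for the Euclidean norm and $\|\theta\|_{2,q}=(\sum_n\|\theta_n\|^q)^{1/q}$. A nonzero neuron has *direction* $\theta_n/\|\theta_n\|$ and *mass* $\|\theta_n\|^{d+1}$. The *sign change* $(u,w)\mapsto(-u,(-1)^dw)$ leaves $\phi$ unchanged.

Throughout, $k$ and $d$ are fixed, constants may depend on them, and limits are as $p\to\infty$. We write $e_b$ for a one-hot vector and $\mathbf 1$ for the all-ones vector, and set

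$$r=d-k+1,\qquad \kappa=2^{1-k/2}.$$

### 3.2 Margins of the Neural Networks

**Definition 3.1.** The margin of a network is $h(\theta)=\min_{a,\;c\ne y(a)}\big(f(\theta,a)[y(a)]-f(\theta,a)[c]\big)$. Let $\gamma_{m,q}$ be its maximum over networks of width $m$ with $\|\theta\|_{2,q}\le1$, and let $\gamma^*=\sup_m\gamma_{m,d+1}$. A *maximum-margin network* has $\|\theta\|_{2,d+1}\le1$ and $h(\theta)=\gamma^*$.

**Definition 3.2.** Let $w^\circ$ be $w$ minus its mean. The *score* of a neuron is its margin averaged over all inputs and wrong labels:

$$\psi(\vartheta)=\frac p{p-1}\,\mathbb E_a\Big[\big(\textstyle\sum_iu_i(a_i)\big)^d\,w^\circ(y(a))\Big].$$

Let $\psi^*$ be its maximum on the unit sphere. We call the maximizers *optimal neurons*.

### 3.3 Connection to Training

Consider global minimizers of the cross-entropy loss plus $\lambda\|\theta\|_{2,q}$ at a fixed width $m$. If $\gamma_{m,q}>0$, their normalized margin tends to $\gamma_{m,q}$ as $\lambda\to0$ [WLLM19, Theorem 4.1]. By Lemma A.1, $\gamma^*$ is attained at finite width. So for $q=d+1$ and large $m$, every limit point of the normalized minimizers is a maximum-margin network.

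## 4 MAIN RESULT

For two inputs, let

$$s_0=\sqrt{\frac d{2(d+1)}},\qquad t_0=\frac1{\sqrt{d+1}},\qquad K_d=(2^d-2)s_0^dt_0 .$$

**Theorem 4.1 (Lookup table).** *Let $k=2$, $d\ge3$ and $p\ge p_0(d)$. Let $y$ be modular addition or, if $d\ge4$, any Latin square of order $p$. There are numbers $s\to s_0$, $t\to t_0$ and $\tau=O(1/p)$, depending only on $d$ and $p$, such that the neurons*

$$\vartheta_{ab}=\big(se_a+\tau\mathbf 1,\ \ se_b+\tau\mathbf 1,\ \ t(e_{y(a,b)}-\mathbf 1/p)\big)$$

*satisfy the following.*

- *A network is a maximum-margin network if and only if every direction is some $\vartheta_{ab}$, up to the sign change, and each pair $(a,b)$ has total mass $p^{-2}$.*
- *The margin $\gamma^*$ is attained if and only if $m\ge p^2$.*
- *The value $\gamma^*=(1+O(1/p))K_d\,p^{-2}$ is exactly the same for all these labelings.*

For more inputs, the role of $\vartheta_{ab}$ is played by *hybrid neurons*. A hybrid neuron has a type $i\in[k]$, a location $b\in\mathbb Z_p$, a frequency $\zeta\ne0$, a sign $\sigma$ and phases $\varphi_j$. With $\beta=\sqrt{2/((d+1)p)}$, it is the unit vector

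$$u_i=\sigma\sqrt{\tfrac r{d+1}}\;e_b,\qquad u_j(x)=\beta\cos(\varphi_j+2\pi\zeta x/p)\quad(j\ne i),$$

$$w(c)=\sigma^r\beta\cos\Big(\sum_{j\ne i}\varphi_j+2\pi\zeta(c-b)/p\Big).$$

**Theorem 4.2 (Hybrid circuits).** *Let $k\ge3$ and $d\ge k+2$.*

- *We have $\gamma^*=(C_{k,d}+o(1))\,p^{-(k+2)/2}$, where $C_{k,d}=\frac{d!}{r!}\,\kappa\,r^{r/2}(d+1)^{-(d+1)/2}$.*
- *Every direction in every maximum-margin network is within $o(1)$ of a hybrid neuron, uniformly.*
- *Every maximum-margin network has at least $(\frac14-o(1))p^2$ neurons.*

For comparison, $2^{2k-2}(p-1)$ neurons suffice when $d=k$ [LLS+24]. The next theorem shows that the hypothesis $d\ge k+2$ cannot be weakened.

**Theorem 4.3 (Critical degree).** *Let $k\ge3$, $d=k+1$ and $p\ge5$. Then $\gamma^*=\Theta(p^{-(k+2)/2})$, and the following hold.*

- *Every direction in a maximum-margin network satisfies $\|\hat u_i\|_1=O(1)$ for all $i$ and $\|\hat w\|_1=O(1)$, where the hat denotes the unitary Fourier transform.*
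- *No such direction has all its spectra supported on one pair $\{\pm\zeta\}$.*
- *Width $O(\varepsilon^{-2}\log p)$ suffices for margin $(1-\varepsilon)\gamma^*$.*

In particular, each weight vector has all but $\varepsilon$ of its spectral power on $O(1/\varepsilon)$ frequencies.

**Theorem 4.4 (Width and norm).** *Let $k\ge2$, $d\ge k+1$ and $2\le q\le d+1$. Put $\rho=\max\{0,\frac r2-\frac{d+1}q\}$. There are constants $c,C>0$ such that, for all $m\ge C\log p$,*

$$c\,(\log p)^{1-\frac{d+1}q}\min\Big\{\frac m{\log p},\,p\Big\}^{\rho}\ \le\ p^{\frac{d+1}2}\,\gamma_{m,q}\ \le\ C\min\{m,p\}^{\rho}.$$

*If $\|\theta\|_{2,q}\le1$ and all input weight vectors are sinusoids, then $h(\theta)=O(p^{-(d+1)/2})$ at any width.*

Take $q=d+1$ and $d\ge k+2$. Networks of sinusoids then fall short of $\gamma^*$ by a factor $\Omega(p^{(d-k-1)/2})$. A constant fraction of $\gamma^*$ requires $\Omega(p)$ neurons and is reached with $O(p\log p)$.

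### 4.1 Technique Overview

Expand the activation into monomials $\prod_iu_i(a_i)^{\alpha_i}$. A monomial that omits an input has score zero, so $d-k$ surplus powers remain to be distributed. Suppose they all go to $u_1$, and $u_1$ is spread over $p/L$ values. The monomial is then active on a fraction $1/L$ of the data, while $u_1^r$ grows by $L^{r/2}$. The net gain $L^{r/2-1}$ increases with $L$ exactly when $d\ge k+2$.

*Proof sketch of Theorem 4.1 (Appendix B).* Near-equality in Young's inequality forces all three vectors close to one-hot vectors. The objective is strongly concave there, uniformly in $p$, and this yields the exact optimizer.

*Proof sketch of Theorem 4.2 (Appendix C).* The uncertainty principle splits the norm of each weight vector into a localized part and a spectral part. What remains is an optimization over $2k+1$ scalars.

*Proof sketch of Theorem 4.3 (Appendix D).* A test neuron with three Fourier modes scores so well that the stationarity equation of any optimizer contracts in the spectral $\ell_1$ norm.

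*Proof sketch of Theorem 4.4 (Appendix E).* We delete the few input values on which some neuron is large, and construct a dual certificate on the remaining data.

## 5 DISCUSSION

### 5.1 Margin and Algebraic Structure

For two inputs and $d\ge4$, the maximum margin makes no use of the group law, since an arbitrary Latin square has the same value and the same kind of optimizer. For $k\ge3$ the group law is still used, but by only $k-1$ inputs of each neuron. The maximum normalized spectral power, the statistic plotted in [LLS+24], tends to $0$ for the remaining input.

### 5.2 The Role of the Regularizer

Localization gains a power of $p$ precisely when $q>2(d+1)/(d-k+1)$. This threshold always exceeds $2$, so under ordinary weight decay the margin has order $p^{-(d+1)/2}$ up to logarithms. For $d\ge k+2$, the analytically convenient norm $L_{2,d+1}$ and the $L_2$ norm therefore lie on opposite sides of a phase boundary.

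## 6 CONCLUSION

The single-frequency theorem depends on matching the activation degree to the number of inputs. Under the $L_{2,d+1}$ norm, Fourier sparsity survives one surplus degree when $k\ge3$ and none when $k=2$. Past that point, maximum-margin networks use lookup even though they see the whole dataset.

## 7 LIMITATIONS

The results concern global optima and do not analyze gradient dynamics. We report no experiments and do not estimate $p_0(d)$. The exact profile of the optimal neuron at $d=k+1\ge4$ remains open, as does the logarithmic gap in Theorem 4.4.

# Appendix

**Roadmap.** Appendix A reduces the problem to a single neuron and writes its score in Fourier space. Appendices B, C, D and E prove Theorems 4.1, 4.2, 4.3 and 4.4, respectively.

## A Notation and Basic Tools

Let $\omega=e^{2\pi\mathbf i/p}$ and $\hat g(\xi)=p^{-1/2}\sum_xg(x)\omega^{-\xi x}$. For real $g$ and $\xi\neq0$, conjugate symmetry gives $|\hat g(\xi)|\le\|g\|/\sqrt2$. Powers of vectors are pointwise. If $g$ is a pointwise product of $\alpha\ge1$ vectors in the unit ball, then

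$$\|g\|\le1,\qquad\text{and for }\alpha\ge2:\quad \|g\|_1\le1,\quad\|\hat g\|_\infty\le p^{-1/2}.\tag{1}$$

Call a homogeneous polynomial *tame* if it is the diagonal of a multilinear form of norm $O(1)$. Its derivatives of every order are then bounded on bounded sets, uniformly in $p$.

### A.1 Reduction to a Single Neuron

**Lemma A.1** (after [MEO+24]).

- *Part 1. For any labeling, $\gamma^*\le\psi^*$. If $\psi^*>0$, optimal neurons have $w=w^\circ$.*
- *Part 2. If $\gamma^*=\psi^*>0$, every maximum-margin network has total mass $1$, has only optimal directions, and computes $f(\theta,a)=\gamma^*(e_{y(a)}-\mathbf 1/p)$.*
- *Part 3. For modular addition, $\gamma^*=\psi^*$, attained at width $p^k(p-1)$.*

*Proof.* A minimum is at most an average, so

$$h(\theta)\le\sum_n\psi(\theta_n)\le\psi^*\sum_n\|\theta_n\|^{d+1}.$$

If $w\ne w^\circ$, replacing $w$ by $w^\circ$ keeps the score and lowers the norm. This proves Part 1.

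Equality throughout forces total mass $1$, optimal directions, and equality of all the differences $f[y(a)]-f[c]$. The logits have mean zero by Part 1, which gives Part 2.

For Part 3, consider the maps $a_i\mapsto\lambda a_i+b_i$, $c\mapsto\lambda c+\sum_ib_i$ with $\lambda\ne0$. They act transitively on the pairs $(a,c)$ with $c\ne y(a)$, and act on neurons by permuting coordinates. Give equal mass to the $p^k(p-1)$ images of an optimal neuron. All the differences $f[y(a)]-f[c]$ are then equal, and their average is $\psi^*$. ∎

### A.2 Transfer to Discrete Fourier Space

The multinomial theorem and Fourier inversion of $w^\circ$ give

$$\psi=\frac p{p-1}\,p^{-\frac{k+1}2}\sum_{\alpha_1+\dots+\alpha_k=d}\binom d\alpha\sum_{\xi\ne0}\hat w(-\xi)\prod_{i=1}^k\widehat{u_i^{\alpha_i}}(\xi).\tag{2}$$

Terms with some $\alpha_i=0$ vanish. In particular, $\gamma^*=0$ when $d<k$. For $d>k$, define

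$$G_i(\xi)=\sum_xu_i(x)^r\omega^{-\xi x},\qquad S_i=\sum_{\xi\ne0}\hat w(-\xi)\,G_i(\xi)\prod_{j\ne i}\hat u_j(\xi),\qquad S=\sum_iS_i.$$

**Lemma A.2.** *Let $k\ge3$ and $d\ge k+1$. Then $S$ is tame, and on the unit ball*

$$(1-1/p)\,p^{(k+2)/2}\,\psi=\frac{d!}{r!}\,S+O(p^{-1/2}).$$

*The error term is zero when $d=k+1$.*

*Proof.* The terms of (2) with exactly one $\alpha_i\ge2$ give $S$. Every other nonzero term has two exponents that are at least $2$, which requires $d\ge k+2$. By (1), those two factors are each at most $p^{-1/2}$. Apply Cauchy–Schwarz to $\hat w$ and a third factor, and bound the rest by $1$. The sum over $\xi$ is then at most $1/p$. Tameness follows from (1) and Cauchy–Schwarz in the same way. ∎

## B Two Inputs

Assume the hypotheses of Theorem 4.1, and write $\vartheta=(u,v,w)$. Define

$$B(g,g',w)=\sum_{a,b}g(a)g'(b)\,w(y(a,b)),\qquad P(\vartheta)=\sum_{\alpha=1}^{d-1}\binom d\alpha B(u^\alpha,v^{d-\alpha},w).$$

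On the subspace $Z=\{w=w^\circ\}$ we have $\psi=P/(p(p-1))$. Since $y$ is bijective in each argument, Cauchy–Schwarz gives

$$|B(g,g',w)|\le\|w\|\min\{\|g\|_1\|g'\|,\ \|g\|\|g'\|_1\}.\tag{3}$$

As $d\ge3$, one of $\alpha$ and $d-\alpha$ is at least $2$. By (1) and (3), $P$ is tame, and on the whole space

$$P(\vartheta)\le\|w\|\,R(\|u\|,\|v\|)\le K_d\|\vartheta\|^{d+1},\qquad R(x,x'):=(x+x')^d-x^d-x'^d.\tag{4}$$

For the second inequality, fix $x^2+x'^2$. Then $x=x'$ both maximizes $(x+x')^d$ and minimizes $x^d+x'^d$, and AM–GM handles $\|w\|$. On the unit sphere, equality requires the three norms to be $(s_0,s_0,t_0)$.

Equality holds in (4) at $\vartheta^0_{ab}=(s_0e_a,s_0e_b,t_0e_{y(a,b)})$. Centering its last component and rescaling that component to norm $t_0$ gives a unit vector $\vartheta^1_{ab}\in Z$ with

$$P(\vartheta^1_{ab})=K_d\sqrt{1-1/p}.\tag{5}$$

### B.1 Optimal Neurons Are Nearly One-Hot

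**Lemma B.1.** *Up to the sign change, every optimal neuron is within $o(1)$ of some $\vartheta^0_{ab}$.*

*Proof.* Take any sequence of labelings and optimal neurons with $p\to\infty$. By (4) and (5), the norms tend to $(s_0,s_0,t_0)$. After rescaling $u,v,w$ to unit length, $B(u^\alpha,v^{d-\alpha},w)\to1$ for each $1\le\alpha\le d-1$. We first show that $\|u\|_\infty\to1$.

*Case $d\ge4$.* Taking $\alpha=d-1$ in (3) gives $1-o(1)\le\|u^{d-1}\|_1\le\|u\|_\infty^{d-3}$.

*Case $d=3$.* Here $y$ is addition. Write $g_x=g(\cdot+x)$. Then

$$\sum_xu(x)^2\|v-w_x\|^2=2-2B(u^2,v,w)\to0,$$

and the same holds with $u$ and $v$ exchanged. Let $\eta\to0$ slowly enough. Then $X=\{x:\|v-w_x\|\le\eta\}$ carries $1-o(1)$ of $\sum_xu(x)^2$, and $\|u-w_b\|\le\eta$ for some $b$.

Let $H_\epsilon=\{x:\|w-w_x\|\le\epsilon\}$. If $x\in H_{4\eta}$, then $\|u-u_x\|\le6\eta$. The unit vectors $u$ and $u_x$ are concentrated on $X$ and $X-x$, so these sets intersect. With the triangle inequality, this gives

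$$H_{2\eta}+H_{2\eta}\subseteq H_{4\eta}\subseteq X-X\subseteq H_{2\eta}.$$

Thus $H_{2\eta}$ is a subgroup. It is proper, because $w=w^\circ$ implies $\mathbb E_x\|w-w_x\|^2=2$. As $p$ is prime, it is trivial. So $X$ is a single point and $\|u\|_\infty\to1$.

The same arguments apply to $v$. Hence $u=\sigma e_a+o(1)$ and $v=\sigma'e_b+o(1)$ for signs $\sigma,\sigma'$. Tameness of each term gives $\sigma^\alpha\sigma'^{\,d-\alpha}w(y(a,b))\to1$ for $\alpha=1,2$, so $\sigma=\sigma'$. After the sign change both are $+1$, and then $w=e_{y(a,b)}+o(1)$. ∎

### B.2 Get Solution Set

On $\{P>0\}$, let $J=\log P-\frac{d+1}2\|\vartheta\|^2$. On each ray, $J$ peaks at norm $1$. So the optimal neurons are the maximizers of $J$ on $Z$. By (4), $\vartheta^0_{ab}$ maximizes $J$ on the whole space.

**Lemma B.2.** *There are $\delta,c>0$, depending only on $d$, such that $\nabla^2J\preceq-cI$ on the closed ball $\mathcal B_{ab}$ of radius $\delta$ about $\vartheta^0_{ab}$.*

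*Proof.* Write $u=xe_a+g$, $v=x'e_b+g'$ and $w=te_{y(a,b)}+z$, where $g(a)=g'(b)=z(y(a,b))=0$. Let $N^2=\|g\|^2+\|g'\|^2+\|z\|^2$. Since $u^\alpha=x^\alpha e_a+g^\alpha$, and likewise for $v$,

$$P=tR(x,x')+d\,x^{d-1}B(e_a,g',z)+d\,x'^{\,d-1}B(g,e_b,z)+O(N^3).$$

Here the terms with exactly two one-hot arguments vanish by the Latin property, and those containing both $g$ and $g'$ have degree at least $d\ge3$. So the Hessian of $J$ at $\vartheta^0_{ab}$ splits into two blocks.

In the block $(g,g',z)$, use (3), the bound $(\|g\|+\|g'\|)\|z\|\le N^2/\sqrt2$, and the identity $d\,s_0^{d-1}/K_d=\sqrt{2d}\,(d+1)/(2^d-2)$. The quadratic part of $J$ is at most

$$-(d+1)\Big(\frac12-\frac{\sqrt d}{2^d-2}\Big)N^2,$$

and the bracket is positive for $d\ge3$.

In the block $(x,x',t)$, put $\lambda=x/(x+x')$. Then

$$\log(tR)=\log t+d\log(x+x')+\log\big(1-\lambda^d-(1-\lambda)^d\big).$$

The first two terms are concave, and the third is maximal at $x=x'$. So this block is at most $-(d+1)I$.

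Finally, $P$ is tame and $P(\vartheta^0_{ab})=K_d$. Hence $\nabla^3J$ is bounded near $\vartheta^0_{ab}$ uniformly in $p$, and the lemma follows. ∎

**Lemma B.3.** *For large $p$, the optimal neurons are, up to the sign change, exactly $p^2$ neurons $\vartheta_{ab}$ of the form stated in Theorem 4.1.*

*Proof.* Let $V\subseteq Z$ be the subspace of neurons

$$\big(se_a+\tau\mathbf 1,\ \ s'e_b+\tau'\mathbf 1,\ \ t(e_{y(a,b)}-\mathbf 1/p)\big).$$

We first check that the gradient of $J|_Z$ at a point of $V$ lies in $V$. There, $u^\alpha=c_1e_a+c_2\mathbf 1$ and $v^{d-\alpha}=c_1'e_b+c_2'\mathbf 1$. The derivative of $B(u^\alpha,v^{d-\alpha},w)$ in $u(x)$ is $\alpha u(x)^{\alpha-1}c_1'w(y(x,b))$, which is constant on $x\ne a$. The derivative in $v$ is similar. The gradient in $w$ is $c_1c_1'e_{y(a,b)}$ plus a multiple of $\mathbf 1$. This proves the claim.

Let $\vartheta_{ab}$ be the unique maximizer of $J$ on $V\cap\mathcal B_{ab}$. This set contains $\vartheta^1_{ab}$, so (5) and Lemma B.2 give

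$$\tfrac c2\|\vartheta_{ab}-\vartheta^0_{ab}\|^2\le J(\vartheta^0_{ab})-J(\vartheta^1_{ab})=O(1/p).$$

Hence $s\to s_0$, $t\to t_0$, $\tau=O(1/p)$, and $\vartheta_{ab}$ is interior to the ball. By the claim it is a critical point of $J|_Z$. By strict concavity it is the only one in $\mathcal B_{ab}$.

On $V$ we have $B(u^\alpha,v^{d-\alpha},w)=c_1c_1'\,t(1-1/p)$. So the five-variable problem defining $\vartheta_{ab}$ depends neither on $(a,b)$ nor on the Latin square, and it is symmetric in the two inputs. By uniqueness, $s=s'$ and $\tau=\tau'$, and all $\vartheta_{ab}$ have the same value of $J$.

By Lemma B.1, each optimal neuron lies in some $\mathcal B_{ab}$ after a possible sign change, and so equals $\vartheta_{ab}$. Since one $\vartheta_{ab}$ is optimal, all are. ∎

### B.3 Proof of Theorem 4.1

For constants $A,A',A''$ independent of $(a,b)$,

$$\phi(\vartheta_{ab},(x,x'))=\big(A\,1_{x=a}1_{x'=b}+A'(1_{x=a}+1_{x'=b})+A''\big)\,(e_{y(a,b)}-\mathbf 1/p).$$

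Give each $\vartheta_{ab}$ mass $p^{-2}$. The $A'$ and $A''$ terms sum to zero by the Latin property, leaving $f=Ap^{-2}(e_{y(x,x')}-\mathbf 1/p)$. All margins equal their average $\psi^*$. So $\gamma^*=\psi^*=Ap^{-2}>0$. This value is independent of the labeling, and (4) and (5) give its asymptotics.

Now take any maximum-margin network. By Lemmas A.1 and B.3, it consists of the $\vartheta_{ab}$ with some total masses $\mu_{ab}$, and it has the same logits. Subtracting the two networks shows that

$$A\,(\mu_{xx'}-p^{-2})\,1_{c=y(x,x')}$$

is a sum of functions that each omit one of $x,x',c$. Its alternating sum over any $2\times2\times2$ box therefore vanishes.

Given $(a,b)$, let $c=y(a,b)$. Choose $a'\ne a$ and $b'\ne b$ with $y(a',b')\ne c$. Choose $c'$ different from the labels on $\{a,a'\}\times\{b,b'\}$, which is possible for $p\ge5$. The box $\{a,a'\}\times\{b,b'\}\times\{c,c'\}$ contains only one correctly labeled point, so $\mu_{ab}=p^{-2}$. ∎

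## C Hybrid Circuits

In this appendix $k\ge3$ and $r\ge3$.

### C.1 Separating the Two Bases

For a neuron in the unit ball, let $s_i=\|u_i\|_r$. Let $t_i$ be the $\ell_{2(k-1)}$ norm of the amplitude vector $(\sqrt2\,|\hat u_i(\zeta)|)_{1\le\zeta\le(p-1)/2}$. That vector has $\ell_2$ norm at most $\|u_i\|$.

**Lemma C.1.** *Uniformly on the unit ball, $s_i^2+t_i^2\le\|u_i\|^2+o(1)$.*

*Proof.* Let $\eta=p^{-1/5}$. Let $\Pi$ project onto the at most $\eta^{-2}$ coordinates where $|u_i|>\eta$. Let $\Pi'$ project onto the at most $2\eta^{-2}$ frequencies $\pm\zeta$ of amplitude above $\eta$. Then

$$s_i\le\|\Pi u_i\|+\eta^{1-2/r},\qquad t_i\le\|\Pi'u_i\|+\eta^{1-1/(k-1)}.$$

The Hilbert–Schmidt norm of $\Pi\Pi'$ is at most $(2\eta^{-4}/p)^{1/2}=o(1)$. The lemma follows from the operator norm bound $\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|$ for orthogonal projections. ∎

### C.2 Get Solution Set

**Lemma C.2.** *Let $F^*=r^{r/2}(d+1)^{-(d+1)/2}$.*

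- *Part 1. The maximum of $S$ on the unit sphere tends to $\kappa F^*$.*
- *Part 2. Unit neurons with $S\to\kappa F^*$ are within $o(1)$ of hybrid neurons.*

*Proof of Part 1.* We have $|G_i|\le s_i^r$. By Hölder's inequality, $\prod_{j\ne i}\hat u_j$ has $\ell_2$ norm at most $\kappa\prod_{j\ne i}t_j$ on $\xi\ne0$. So $S\le\kappa F(s,t,\|w\|)$, where for nonnegative arguments

$$F(s,t,z):=z\sum_is_i^r\prod_{j\ne i}t_j\ \le\ z\,\|s\|^r\Big(\frac{\|t\|^2}{k-1}\Big)^{\frac{k-1}2}\le\ F^*\big(z^2+\|s\|^2+\|t\|^2\big)^{\frac{d+1}2}.$$

The first step uses AM–GM and $\sum_is_i^r\le\|s\|^r$. The second is AM–GM applied to $z^2$, to $r$ copies of $\|s\|^2/r$, and to $k-1$ copies of $\|t\|^2/(k-1)$. Lemma C.1 now gives $S\le\kappa F^*+o(1)$.

For a hybrid neuron of type $i$, the frequencies $\pm\zeta$ give

$$S_i=2\Big(\frac r{d+1}\Big)^{r/2}\big(2(d+1)\big)^{-k/2}=\kappa F^*.$$

For $j\ne i$ we have $|S_j|\le\|G_j\|_\infty\le p\beta^r=o(1)$.

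*Proof of Part 2.* Since $r>2$, the value $F^*$ is reached on the unit ball only when, for some $i$,

$$s_i^2=\tfrac r{d+1},\quad t_i=0,\qquad s_j=0,\quad t_j^2=\tfrac1{d+1}\quad(j\ne i),\qquad z^2=\tfrac1{d+1}.$$

By compactness, every subsequence has a further subsequence along which $(s,t,\|w\|)$ converges to such a point. The squared norms of the weight vectors sum to $1$, so $\|u_i\|-s_i\to0$ and $\|u_j\|-t_j\to0$ for $j\ne i$.

Apply $\|g\|_\ell^\ell\le\|g\|_\infty^{\ell-2}\|g\|^2$ to $u_i$ with $\ell=r$, and to the amplitude vectors with $\ell=2(k-1)$. It follows that $u_i$ is within $o(1)$ of $\sigma\sqrt{r/(d+1)}\,e_b$. Likewise, each other $u_j$ is within $o(1)$ of a cosine of amplitude $\beta$ and frequency $\zeta_j$.

Since $S$ is tame, substituting these exact vectors changes it by $o(1)$. Then $S_j=o(1)$ for $j\ne i$, and $S_i=0$ unless all $\zeta_j$ agree. When they agree, $S_i=(d+1)\kappa F^*\langle w,w^*\rangle$, where $w^*$ is the output vector of the corresponding hybrid neuron. As $\|w\|^2\to\|w^*\|^2=1/(d+1)$, we conclude that $\|w-w^*\|\to0$. ∎

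Lemmas A.1, A.2 and C.2 prove the first two claims of Theorem 4.2.

### C.3 Number of Neurons

Take a maximum-margin network, and assign to each direction a hybrid neuron within $o(1)$ of it. Fix a type $i$, and suppose it has $m_i$ neurons of total mass $\lambda_i$. Let $\chi$ be the set of their pairs $(b,\pm\zeta)$, so that $|\chi|\le2m_i$. Define a linear functional on logit tensors by

$$\Lambda(g_1\otimes\dots\otimes g_k\otimes w)=\sum_{(x,\xi)\in\chi}g_i^\circ(x)\,\omega^{-\xi x}\,\hat w(-\xi)\prod_{j\ne i}\hat g_j(\xi).$$

It is real on real tensors, and it vanishes if some $g_j$ is constant. By Lemma A.1, $f(\theta,a)[c]=\frac{\gamma^*}p\sum_{\xi\ne0}\omega^{\xi(y(a)-c)}$. Therefore

$$\Lambda(f)=\gamma^*p^{k/2-1}|\chi|=(C_{k,d}+o(1))\,|\chi|/p^2.\tag{6}$$

We now evaluate $\Lambda$ neuron by neuron. For any $j_0\ne i$, Cauchy–Schwarz gives

$$|\Lambda(g_1\otimes\dots\otimes g_k\otimes w)|\le2\sqrt p\,\|w\|\,\|g_{j_0}\|\prod_{j\ne j_0}\frac{\|g_j\|_1}{\sqrt p}.\tag{7}$$

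Each surviving monomial of $\phi$ has some $\alpha_l\ge2$. Choose $j_0\notin\{i,l\}$. Then (1) and (7) show that $\vartheta\mapsto\Lambda(\phi(\vartheta,\cdot))$ is tame. So we may replace each direction by its hybrid neuron, at total cost $o(1)$.

For a hybrid neuron of type $l$, apply (7) with $j_0\notin\{i,l\}$. The monomial $\alpha$ contributes $O(\prod_{j\ne l}p^{(1-\alpha_j)/2})$, so only the monomial with $\alpha_l=r$ matters. Let $\chi_\zeta=\{x:(x,\zeta)\in\chi\}$.

- If $l\ne i$, it contributes a positive multiple of $\sum_{x\in\chi_\zeta}\cos^2(\varphi_i+2\pi\zeta x/p)\ge0$.
- If $l=i$, then $b\in\chi_\zeta$, and it contributes
$$C_{k,d}\Big(1-\frac1p\sum_{x\in\chi_\zeta}\cos\frac{2\pi\zeta(x-b)}p\Big)\ge\frac{C_{k,d}}2.$$
The inequality holds because the positive part of a mean-zero function bounded by $1$ has mean at most $1/2$.

Hence $\Lambda(f)\ge C_{k,d}\lambda_i/2-o(1)$. By (6), $2m_i\ge(\lambda_i/2-o(1))p^2$. Summing over $i$ completes the proof of Theorem 4.2. ∎

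## D The Critical Degree

Here $k\ge3$, $r=2$ and $p\ge5$. By Lemma A.2, $\psi$ is a positive multiple of $S$. Since $S$ is separately homogeneous in $u$ and $w$, an optimal neuron has $\|w\|^2=1/(k+2)$. We may therefore rescale by constants and maximize $S$ subject to $\sum_i\|u_i\|^2=\|w\|^2=1$. Let $M$ be this maximum. Then $M\le1$, because $|S_i|\le\|u_i\|^2$. Put

$$M_0=\kappa\sqrt{3k}\,(k+1)^{-(k+1)/2}.$$

**Lemma D.1.** *There is $\epsilon_k>0$, independent of $p$, with $M\ge M_0+\epsilon_k$.*

*Proof.* Let every $u_i$ equal the vector $u$ whose only nonzero coefficients are $\hat u(0)=2z$, $\hat u(\pm1)=\lambda$ and $\hat u(\pm2)=z$. Take $\lambda,z>0$ with $2\lambda^2=1/(k+1)$ and $6z^2=1/(k(k+1))$, so that $\|u\|^2=1/k$.

Since $G_i=\hat u*\hat u$, we have $G_i(\pm1)\ge6\lambda z$ and $G_i(\pm2)\ge\lambda^2$. Optimizing over $w$ gives

$$M^2\ge2k^2\big[(6\lambda^kz)^2+(\lambda^2z^{k-1})^2\big]=M_0^2+2k^2\lambda^4z^{2k-2}.\qquad∎$$

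**Lemma D.2.** *Every maximizer has $\|\hat u_i\|_1\le1/((k+1)\epsilon_k)$ and $\|\hat w\|_1\le1/M_0$.*

*Proof.* The Lagrange condition and Euler's identity give

$$(k+1)M\,u_i=\nabla_{u_i}S=2u_iV_i+R_i,\tag{8}$$

where

$$V_i(x)=\sum_{\xi\ne0}\Big(\hat w(-\xi)\prod_{j\ne i}\hat u_j(\xi)\Big)\omega^{-\xi x},\qquad R_i=\nabla_{u_i}\sum_{l\ne i}S_l.$$

Pairing (8) with $u_i$ gives $(k+1)M\|u_i\|^2=M+S_i$. Negating both $u_i$ and $w$ changes $S$ to $M-2S_i$, so maximality forces $S_i\ge0$. Hence $\|u_i\|^2\ge1/(k+1)$.

Let $v_i$ be the sum of the absolute values of the coefficients of $V_i$. Then

$$2v_i\le2\kappa\prod_{j\ne i}\|u_j\|\le2\kappa\Big(\frac k{(k-1)(k+1)}\Big)^{\frac{k-1}2}\le(k+1)M_0.$$

The first step applies Cauchy–Schwarz to $\hat w$ and one $\hat u_j$, and $|\hat u_j(\xi)|\le\|u_j\|/\sqrt2$ to the other $k-2$ factors. The second is AM–GM with $\sum_{j\ne i}\|u_j\|^2\le k/(k+1)$. The last is equivalent to $4(1+\frac1{k-1})^{k-1}\le3k$. This is an equality for $k=3$, and follows from $4e<12$ for $k\ge4$.

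Since $k\ge3$, each Fourier coefficient of $\nabla_{u_i}S_l$ is a product of $\hat w$, $G_l$ and at least one $\hat u_j$. So Cauchy–Schwarz gives $\|\hat R_i\|_1\le\sum_{l\ne i}\|u_l\|^2\le1$. Taking spectral $\ell_1$ norms in (8),

$$(k+1)M\|\hat u_i\|_1\le2v_i\|\hat u_i\|_1+1\le(k+1)M_0\|\hat u_i\|_1+1.$$

Lemma D.1 gives the first bound.

Optimality in $w$ gives $\hat w(0)=0$ and $M\hat w=\sum_iG_i\prod_{j\ne i}\hat u_j$ on $\xi\ne0$. Each product contains at least two factors $\hat u_j$, so $M\|\hat w\|_1\le\sum_i\|u_i\|^2=1$. ∎

*Proof of Theorem 4.3.* The order of $\gamma^*$ follows from $M_0\le M\le1$. The first claim follows from Lemmas A.1 and D.2.

If all spectra were supported on $\{\pm\zeta\}$ with $\zeta\ne0$, each $G_i$ would be supported on $\{0,\pm2\zeta\}$. These sets are disjoint for $p\ge5$, so the score would be zero. The score is also zero if $\zeta=0$. This proves the second claim.

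By Lemma D.2, all weights of an optimal neuron are $O(p^{-1/2})$. Its outputs are therefore $O(p^{-(k+2)/2})=O(\gamma^*)$. Sample $m$ of its images from Lemma A.1 independently, each with mass $1/m$. Hoeffding's inequality and a union bound over the fewer than $p^{k+1}$ pairs $(a,c)$ prove the third claim. ∎

## E Width and Norm

### E.1 A Certificate on Dense Product Sets

A *line* is a subset of $\mathbb Z_p^{k+1}$ obtained by varying one of the coordinates $a_1,\dots,a_k,c$.

**Lemma E.1.** *Let $\eta=6^{-(k+1)}/20$ and $\delta=\eta/(2k)$. Let $A=A_1\times\dots\times A_k$ with $|A_i|\ge(1-\delta)p$. There is a function $Q$ supported on $A\times\mathbb Z_p$ such that*

- *$Q$ sums to zero on every line;*
- *for $a\in A$, we have $Q(a,y(a))\in[p-2,p]$, and $Q(a,c)\in[-2,0]$ for $c\ne y(a)$.*

*Proof.* We use alternating projections on the set

$$\Omega=\Big\{(a,c):\ a_i\in A_i\ \text{ and }\ c-\sum_{j\ne i}a_j\in A_i\ \text{ for all }i\Big\}.$$

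On a line, each of these $2k$ linear forms is constant or bijective. So a line that meets $\Omega$ has at least $(1-\eta)p$ points in $\Omega$. Its unique point with $c=y(a)$ has $a\in A$, and so belongs to $\Omega$.

For functions on $\Omega$, let $E_j$ average over the part in $\Omega$ of each line in direction $j$. Let $D_j(Q)=\|E_jQ\|_\infty$. Start from $Q_0=p\,1_{c=y(a)}-1$ on $\Omega$, for which every $D_j\le2\eta$. We claim that for any $Q$ and $i\ne j$,

$$\|E_iE_jQ\|_\infty\le D_i(Q)+10\eta\,D_j(Q).\tag{9}$$

Fix a point of $\Omega$ and the plane through it in directions $i,j$. The plane has at least $(1-\eta)^2p^2$ points in $\Omega$, and on them $E_jQ$ depends only on coordinate $i$. Both $E_iE_jQ$ and the plane average of $E_jQ$ are averages of this function of one variable, with weights at most $(1-\eta)^{-2}/p$. Each weight vector is within $5\eta$ of uniform in $\ell_1$, so the two averages differ by at most $10\eta D_j$. The plane averages of $E_jQ$, $Q$ and $E_iQ$ coincide, and the last has modulus at most $D_i$. This proves (9).

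Replacing $Q$ by $Q-E_jQ$ moves $Q$ by $D_j$ in sup norm and sets $D_j$ to zero. By (9), each other $D_i$ becomes at most $2D_i+10\eta D_j$. Perform these steps for $j=1,\dots,k+1$, starting from $\max_jD_j=D$. The maximum at most triples at each step, so the sweep moves $Q$ by at most $3^{k+1}D$. Each $D_i$ is reset once, and so ends at most $10\eta\,6^{k+1}D=D/2$.

Repeated sweeps therefore converge to a function $Q$ with all line sums zero and $\|Q-Q_0\|_\infty\le4\eta\,3^{k+1}\le1$. Extend it by zero outside $\Omega$. ∎

### E.2 Upper Bound

**Lemma E.2.** *Let $d\ge k+1$, and let $A$ be as in Lemma E.1. Suppose the direction of the $n$-th neuron satisfies $u_i(x)^2\le L_n/p$ for all $i$ and all $x\in A_i$, where $L_n\ge1$. Then*

$$h(\theta)\le Cp^{-(d+1)/2}\sum_n\|\theta_n\|^{d+1}L_n^{r/2-1}.$$

*Proof.* We may assume $h(\theta)>0$. The signs of $Q$ and its zero sums over $c$ give

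$$\langle Q,f\rangle=\sum_{a}\sum_{c\ne y(a)}|Q(a,c)|\,\big(f[y(a)]-f[c]\big)\ge(p-2)|A|\,h(\theta).$$

Now pair $Q$ with one direction, and write $L=L_n$. Monomials with some $\alpha_i=0$ contribute nothing. Put $U_i=\sqrt p\,|u_i|1_{A_i}$ and $W=\sqrt p\,|w|$, so that $\mathbb EU_i^2\le1$, $\mathbb EW^2\le1$ and $U_i\le\sqrt L$. Any other monomial contributes at most

$$\binom d\alpha\,p^{k+1-(d+1)/2}\;\mathbb E_a\Big[\big(W(y(a))+2\big)\prod_iU_i(a_i)^{\alpha_i}\Big].$$

Let $\alpha_l$ be the smallest exponent. Apply Cauchy–Schwarz in $a_l$, and use $\mathbb EU_i^{\alpha_i}\le L^{(\alpha_i-2)_+/2}$ for $i\ne l$. The expectation is at most $3L^{\nu/2}$, where

$$\nu=(\alpha_l-1)+\sum_{i\ne l}(\alpha_i-2)_+.$$

Since $d>k$, some $i\ne l$ has $\alpha_i\ge2$. Hence $\nu\le d-k-1=r-2$. Summing over monomials and neurons proves the lemma. ∎

For sinusoidal input weights, take $A=\mathbb Z_p^k$ and $L_n=2$. Since $q\le d+1$, this proves the last claim of Theorem 4.4.

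Now take any network with $\|\theta\|_{2,q}\le1$, and set

$$x_n=\tfrac12\big(\|\theta_n\|^q+1/m\big),\qquad L_n=\min\{p,\ 1/(\delta x_n)\}.$$

Then $\sum_nx_n\le1$ and $1\le L_n\le\min\{p,2m/\delta\}$. Form $A_i$ by deleting every value at which, for some $n$, the $n$-th direction has $u_i(x)^2>L_n/p$. Neuron $n$ causes no deletions if $L_n=p$, and at most $\delta x_np$ otherwise. So Lemma E.2 applies.

Because $q\le d+1$ and $x_n\le1/(\delta L_n)$,

$$\|\theta_n\|^{d+1}\le(2x_n)^{(d+1)/q}\le Cx_nL_n^{1-(d+1)/q}.$$

Therefore

$$p^{(d+1)/2}h(\theta)\le C\sum_nx_nL_n^{r/2-(d+1)/q}\le C'\min\{m,p\}^\rho.$$

### E.3 Construction

Let $N=\lceil8\log p\rceil$. By Hoeffding's inequality and a union bound, there are frequencies $\zeta_1,\dots,\zeta_N$ with $\sum_j\cos(2\pi\zeta_jx/p)\le N/2$ for all $x\ne0$. For an integer $1\le L\le p$, partition $\mathbb Z_p$ into $L$ blocks $I$ of size at most $2p/L$. The logits

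$$\sum_I\sum_{j=1}^N1_I(a_1)\cos\big(2\pi\zeta_j(y(a)-c)/p\big)$$

have margin at least $N/2$.

By the angle addition formulas, each summand is a sum of $O(1)$ products $g_1(a_1)\cdots g_k(a_k)g_0(c)$, with all $|g_i|\le1$ and $g_1$ supported on $I$. Splitting $g_1$ by sign and moving the sign into $g_0$, we may assume $g_1\ge0$. Put

$$u_1=\sqrt{L/p}\;g_1^{1/r},\qquad u_i=g_i/\sqrt p\quad(i\ge2),\qquad w=g_0/\sqrt p.$$

These vectors have norm at most $\sqrt2$, and

$$u_1(a_1)^r\,u_2(a_2)\cdots u_k(a_k)\,w(c)=L^{r/2}p^{-(d+1)/2}\,g_1(a_1)\cdots g_k(a_k)\,g_0(c).$$

Apply the sum-to-product identity used in [LLS+24],

$$2^d\,d!\,z_1\cdots z_d=\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\,\Big(\sum_j\sigma_jz_j\Big)^d,$$

with $r$ of the variables equal to $u_1(a_1)$. It writes each product as the output of $O(1)$ neurons of norm $O(1)$.

The resulting network has width $O(NL)$ and margin at least $\frac N2L^{r/2}p^{-(d+1)/2}$. Normalizing in $L_{2,q}$ divides the margin by $O((NL)^{(d+1)/q})$, which leaves at least

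$$c\,p^{-(d+1)/2}\,N^{1-(d+1)/q}\,L^{r/2-(d+1)/q}.$$

Take $L=1$ if $\rho=0$. Otherwise take the largest $L\le p$ that the width permits. This gives the lower bound and completes the proof of Theorem 4.4. ∎
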